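\documentclass[10pt,twocolumn,twoside]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,cite}
\usepackage{algorithm,algpseudocode}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem*{remark}{Remark}
\newcommand{\ec}{\eta_\mathrm{c}}
\newcommand{\ed}{\eta_\mathrm{d}}
\newcommand{\Pc}{P_\mathrm{c}}
\newcommand{\Pd}{P_\mathrm{d}}
\newcommand{\rc}{r_\mathrm{c}}
\newcommand{\rd}{r_\mathrm{d}}
\newcommand{\Eb}{\bar E}
\newcommand{\cC}{\mathcal C}
\newcommand{\cD}{\mathcal D}
\newcommand{\cX}{\mathcal X}
\allowdisplaybreaks

\title{\LARGE\bf Testing Cycles Is Enough: Exact Realizability Conditions for Single-State Models of Heterogeneous Battery Fleets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

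\begin{abstract}
A battery fleet often enters a scheduling problem as one composite battery with a single state of energy (SOE). This paper determines which composite batteries, with constant efficiencies and SOE-dependent power limits, a fleet can realize for every horizon and step length. For schedules that either charge or discharge in each step, we prove that the model is realizable if and only if the fleet can repeat each simple cycle between two SOE levels. Elements may differ in capacity, power limits, and efficiencies, and may share nested power limits. Here the schedule is known in advance, and the fleet starts empty or is pre-positioned. When elements have symmetric individual ratings and common efficiencies, but arbitrary power-to-energy ratios, we prove three more results. First, one full cycle certifies every schedule. Second, if the limits taper toward full and empty, one memoryless controller delivers every schedule of a realizable model from a balanced start; for other limits, foresight is worth a factor of two in capacity in the worst case. Third, with an energy buffer and a one-element power reserve, tapered models may charge and discharge simultaneously while every element respects complementarity. Concave piecewise-linear tapers then give linear models, with the model of Elsaadany and Almassalkhi as the uniform-ratio case.
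\end{abstract}

\section{Introduction}

System operators and market software work most easily with a storage fleet that looks like one battery: a charging power, a discharging power, and a state of energy (SOE). Such a composite battery is reliable only if the individual elements can deliver every schedule that it admits. An aggregator therefore needs to know which composite batteries its fleet can offer.

The flexibility of a fleet is the Minkowski sum of the flexibility sets of its elements. Exact descriptions of this sum are known for lossless devices, but they have exponentially many inequalities in the horizon~\cite{Wen,Mukhi}. Compact inner models are usually certified by restricting the disaggregation to fixed shares or affine maps~\cite{Hao,Zhao,AlTaha}, or by imposing compatibility conditions on the devices~\cite{Appino}. A model that fails such a certificate may still be deliverable by another policy. Containment can also be checked vertex by vertex at a fixed horizon, although this does not ensure delivery without foresight~\cite{Li}. Trade-offs among the constant-limit batteries that deferrable loads can emulate are studied in~\cite{Madjidian}.

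Sharper results exist when reversals are limited. The $E$--$p$ transform of Evans, Tindemans, and Angeli decides exactly whether a fleet can meet a pure discharging request~\cite{EvansEp}. Their later framework covers one discharge followed by a full recovery, including losses and asymmetric ratings~\cite{EvansDLR}. A composite battery, however, admits any number of partial cycles, and each one can redistribute energy within the fleet.

The closest work is that of Elsaadany and Almassalkhi~\cite{Source}, which builds on~\cite{Homog}. They give a linear composite model that a priority stack controller (PSC) realizes without charging and discharging any element at the same time. Their conditions are sufficient, and assume symmetric ratings, common efficiencies, and a uniform power-to-energy ratio. They regard the last assumption as the most restrictive and enforce it by derating elements. This leaves open whether a better controller could avoid derating, and what can be offered when the other assumptions fail.

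This paper gives necessary and sufficient conditions for composite batteries whose power limits may depend on the SOE. Realizability refers to all horizons and step lengths. In items 1--3, the composite either charges or discharges in each step. The contributions are:
\begin{enumerate}
\item Without any of the three assumptions, we show that a composite battery is realizable exactly when each of its simple cycles can be repeated (Theorem~\ref{thm:cycle}). The schedule is known in advance, and the fleet starts empty or is pre-positioned. For stepwise limits and individually rated elements, the criterion is a polynomial-size linear program.
\item For symmetric individual ratings and common efficiencies, we show that one full cycle is a complete test, whatever the power-to-energy ratios (Theorem~\ref{thm:one}).
\item For the same fleets, we give one memoryless controller that, from a balanced start, realizes every realizable model with tapered limits (Theorem~\ref{thm:rt}). Without tapering, foresight is worth at most a factor of two in capacity, and this is tight (Proposition~\ref{prop:two}).
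\item For the same fleets and tapered limits, we allow simultaneous composite charging and discharging at the cost of an energy buffer and a one-element power reserve (Theorem~\ref{thm:lp}). This contains the main theorem of~\cite{Source}.
\end{enumerate}

Section~II defines the element and composite models. Section~III states the realizability conditions and the controllers. Section~IV compares the resulting models and shows what happens when the assumptions are removed. Section~V concludes, and the Appendix contains the proofs.

\section{Composite Battery Modeling}
Let $V=\{1,\dots,N\}$ index the elements. For $u\in\mathbb R^N$ and $S\subseteq V$, write $u(S)=\sum_{i\in S}u_i$. Vector inequalities are componentwise, and $z^+=\max\{z,0\}$.

\subsection{Battery Elements}
Element $i$ has capacity $e_i>0$ and efficiencies $\ec^i,\ed^i\in(0,1]$. At each control step $l$, of length $\delta t$, it obeys
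\begin{subequations}\label{eq:el}
\begin{align}
&E^i(l+1)=E^i(l)+\delta t\,\ec^i\Pc^i(l)-\delta t\,\Pd^i(l)/\ed^i,\\
&0\le E^i(l)\le e_i,\\
&\Pc^i(l),\,\Pd^i(l)\ge0,\qquad \Pc^i(l)\Pd^i(l)=0,\label{eq:cc}\\
&\sum_{i\in S}\Pc^i(l)\le \rc(S),\quad \sum_{i\in S}\Pd^i(l)\le \rd(S)\quad\forall S.\label{eq:rank}
\end{align}
\end{subequations}
The fleet is \emph{individually rated} if $\rc(S)=\sum_{i\in S}P^i_{\mathrm c,\max}$ and $\rd(S)=\sum_{i\in S}P^i_{\mathrm d,\max}$. This is the element model of~\cite{Source}. More generally, $\rc$ and $\rd$ may be any nondecreasing submodular functions that vanish on $\emptyset$. This covers nested caps, such as shared inverters or fixed line ratings in a lossless radial feeder. The set of element states is $\cX=\prod_i[0,e_i]$.

\subsection{Composite Battery}
A \emph{composite battery} consists of a capacity $\Eb>0$, efficiencies $\ec,\ed\in(0,1]$, a charging limit $f(E)$, and a discharging limit $g(E)$. The limits are Borel functions on $[0,\Eb]$ that are positive, bounded, and bounded away from zero. On scheduling steps $k=0,\dots,K-1$ of length $\Delta t=M\delta t$, the composite powers are nonnegative and
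\begin{equation}\label{eq:soe}
\begin{aligned}
&E[k+1]=E[k]+\Delta t\,\ec\Pc[k]-\Delta t\,\Pd[k]/\ed,\\
&E[0],\dots,E[K]\in[0,\Eb].
\end{aligned}
\end{equation}
The composite SOE is an accounting variable. We do not require it to equal the sum of the element SOEs.

Let $Z_k$ be the interval between $E[k]$ and $E[k+1]$. A dispatch is \emph{admissible} if it satisfies~\eqref{eq:soe} and, at each step, either
\begin{subequations}\label{eq:adm}
\begin{align}
\Pd[k]&=0\quad\text{and}\quad\int_{Z_k}\frac{dE}{\ec f(E)}\le\Delta t,\quad\text{or}\label{eq:admc}\\
\Pc[k]&=0\quad\text{and}\quad\int_{Z_k}\frac{\ed\,dE}{g(E)}\le\Delta t.
\end{align}
\end{subequations}
Thus the SOE moves no farther than it would at the power limit. For constant limits, the integral conditions are $\Pc[k]\le f$ and $\Pd[k]\le g$. Simultaneous composite charging and discharging is treated in Section~\ref{sec:lp}.

\begin{definition}[Realizability]\label{def:real}
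A dispatch is \emph{realizable} if some element trajectories, starting anywhere in $\cX$, satisfy~\eqref{eq:el} and
\[
\sum_i\Pc^i(l)=\Pc[k],\quad \sum_i\Pd^i(l)=\Pd[k],\quad k=\lfloor l/M\rfloor .
\]
A composite battery is \emph{realizable} if every admissible dispatch is realizable, for every $K$ and $\Delta t$. It is realized \emph{in real time} if the initial element states depend only on $E[0]$ and the element powers depend only on present and past commands.
\end{definition}

\section{Composite Trajectory Disaggregation}
We first characterize realizability for arbitrary fleets. We then specialize to fleets with symmetric ratings and common efficiencies, for which the test and the controllers are explicit.

\subsection{Necessary and Sufficient Conditions for Realizability}
Suppose that the composite crosses an interval $Z\subseteq[0,\Eb]$, of length $|Z|$, at its power limit. The grid energy that a set $S$ of elements can absorb or supply during the crossing is at most
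\begin{align*}
\rho_\mathrm c^Z(S)&=\frac1\ec\int_Z\min\Big\{1,\frac{\rc(S)}{f(E)}\Big\}\,dE,\\
\rho_\mathrm d^Z(S)&=\ed\int_Z\min\Big\{1,\frac{\rd(S)}{g(E)}\Big\}\,dE.
\end{align*}
Accordingly, let $\cC(Z)$ be the set of SOE gains $u\ge0$ with
\[
\sum_{i\in V}\frac{u_i}{\ec^i}=\frac{|Z|}{\ec},\qquad \sum_{i\in S}\frac{u_i}{\ec^i}\le\rho^Z_\mathrm c(S)\quad\forall S,
\]
and let $\cD(Z)$ be the set of SOE losses $u\ge0$ with
\[
\sum_{i\in V}\ed^iu_i=\ed|Z|,\qquad \sum_{i\in S}\ed^iu_i\le\rho^Z_\mathrm d(S)\quad\forall S.
\]

\begin{definition}[Closable Interval]
An interval $Z$ is \emph{closable} if some vector $m$ lies in $\cC(Z)\cap\cD(Z)\cap\cX$. We then say that $m$ \emph{closes} $Z$.
\end{definition}

In a closed cycle, element $i$ gains $m_i$ on the way up and returns $m_i$ on the way down, so the cycle can be repeated indefinitely. Different intervals may need different vectors $m$, and all of them draw on the same capacities. It is therefore not evident that cycles which work separately can be combined in one schedule. The next result shows that a closable cycle can be inserted into any crossing without changing the element states before or after it.

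\begin{prop}[Cycle insertion]\label{prop:ins}
Let $m$ close $Z$, and let $x,x'\in\cX$ satisfy $x'-x\in\cC(Z)$. Then there is a state $y$ with $y\in\cX$, $y-m\in\cX$, and
\[
y-x\in\cC(Z),\qquad x'-(y-m)\in\cC(Z).
\]
Hence $x\to y\to y-m\to x'$ crosses $Z$ up, down, and up. Likewise, a downward crossing can be replaced by down, up, and down crossings with the same end states.
\end{prop}
\begin{proof}See Appendix~\ref{app:ins}.\end{proof}

The proof uses a polymatroid form of the multiple exchange property of matroid bases~\cite{Greene}. We combine it with the rainflow rule of fatigue analysis~\cite{Rainflow}, which reduces a trajectory to one sweep by deleting cycles.

\begin{theorem}[Cycle Criterion]\label{thm:cycle}
For any fleet~\eqref{eq:el} and any composite battery, the following are equivalent.
\begin{enumerate}
\item[(a)] The composite battery is realizable.
\item[(b)] Every closed interval $Z\subseteq[0,\Eb]$ is closable.
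\item[(c)] Every admissible dispatch with $E[0]=0$ is realizable from empty elements, with $M=1$.
\end{enumerate}
In that case, every admissible dispatch with $E[K]=E[0]$ has a realization in which each element ends at its initial SOE.
\end{theorem}
\begin{proof}See Appendix~\ref{app:cycle}.\end{proof}

\begin{corollary}[Linear programming test]\label{cor:lp}
Let the fleet be individually rated. Suppose that $[0,\Eb]$ is divided into $J$ consecutive zones of widths $w_j$, on which $f=f_j$ and $g=g_j$. Define the crossing times $t^\mathrm c_j=w_j/(\ec f_j)$ and $t^\mathrm d_j=\ed w_j/g_j$. The composite battery is realizable if and only if, for each of the $J(J+1)/2$ sets $I$ of consecutive zones, there are $c_{ij},d_{ij}$ ($i\in V$, $j\in I$) with
\begin{subequations}\label{eq:LP}
\begin{align}
&0\le c_{ij}\le P^i_{\mathrm c,\max}t^\mathrm c_j,\qquad \textstyle\sum_i c_{ij}=w_j/\ec,\label{eq:LPc}\\
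&0\le d_{ij}\le P^i_{\mathrm d,\max}t^\mathrm d_j,\qquad \textstyle\sum_i d_{ij}=\ed w_j,\label{eq:LPd}\\
&\textstyle\ec^i\sum_{j\in I}c_{ij}=\sum_{j\in I}d_{ij}/\ed^i\le e_i .
\end{align}
\end{subequations}
If $J=1$, a realizable battery is realized in real time by fixed charging and discharging shares.
\end{corollary}
\begin{proof}See Appendix~\ref{app:lp}.\end{proof}

The test has size $O(NJ^3)$ and does not involve the horizon. For fixed $\ec$ and $\ed$, it is also linear in $(w,t^\mathrm c,t^\mathrm d)$, so these parameters can be optimized subject to realizability by linear programming.

\subsection{Assumptions for the One-Cycle Test}
The rest of this section keeps two of the assumptions of~\cite{Source}:
\begin{enumerate}
\item[A1)] \textbf{Symmetric ratings:} The fleet is individually rated, with $P^i_{\mathrm c,\max}=P^i_{\mathrm d,\max}=p_i>0$.
\item[A2)] \textbf{Common efficiencies:} $\ec^i=\ec$ and $\ed^i=\ed$ for all $i$.
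\end{enumerate}
The durations $\tau_i=e_i/p_i$ are arbitrary. Number the elements so that $\tau_1\le\dots\le\tau_N$, and let $P=p(V)$ and $q_j=\sum_{i>j}p_i$.

\begin{theorem}[One-Cycle Test]\label{thm:one}
Under A1--A2, a composite battery is realizable if and only if $[0,\Eb]$ is closable. This holds if and only if, for $\varphi\in\{f,g\}$ and $j=0,\dots,N$,
\begin{equation}\label{eq:test}
\int_0^{\Eb}\Big(1-\frac{q_j}{\varphi(E)}\Big)^{+}dE\le\sum_{i\le j}e_i .
\end{equation}
\end{theorem}
\begin{proof}See Appendix~\ref{app:one}.\end{proof}

Condition~\eqref{eq:test} is the $E$--$p$ test of~\cite{EvansEp}, applied to one full charge and one full discharge. What is new is that it certifies every sequence of partial cycles as well.

\begin{remark}[Practical Consequences]
The test can be performed without knowing the element capacities or ratings. If the fleet completes one charge and one discharge of the same depth, with all elements following the composite direction, then~\eqref{eq:test} holds for the recorded curves of power against SOE. Indeed, power above $q_j$ must come from elements $1,\dots,j$. The recorded curves therefore define a realizable model.

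For constant limits $f=g=\alpha\Eb$, Corollary~\ref{cor:lp} gives
\begin{equation}\label{eq:box}
\Eb\le\sum_i\min\{e_i,\,p_i/\alpha\}.
\end{equation}
The right side is the capacity left by the derating in~\cite{Source}. Thus no controller improves on derating while the limits remain constant.
\end{remark}

\subsection{Saturated Proportional Controller (SPC)}
Theorem~\ref{thm:cycle} uses knowledge of the whole schedule. We now remove this need for \emph{tapered} batteries, those with $f$ nonincreasing and $g$ nondecreasing. Following the fleet truncation of~\cite{EvansDLR}, choose $s$ so that
\begin{equation}\label{eq:m}
m_i=\min\{e_i,\,p_is\},\qquad m(V)=\Eb .
\end{equation}
Algorithm~\ref{alg:spc} shares a charging command in proportion to the remaining room and a discharging command in proportion to the stored energy, subject to the ratings. Sharing according to element state is a familiar heuristic (see, e.g.,~\cite{Muhlbauer}); the contribution here is the guarantee.

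\begin{algorithm}[t]
\caption{Saturated Proportional Controller (SPC)}\label{alg:spc}
\begin{algorithmic}[1]
\State Given element SOEs $x$ and the command at step $k$
\State Set all element powers to zero
\If{$\Pc[k]>0$}
\State $\Pc^i\gets\min\{p_i,\ \lambda(m_i-x_i)/(\ec\Delta t)\}$ for all $i$,
\Statex \qquad with $\lambda\in[0,1]$ such that $\sum_i\Pc^i=\Pc[k]$
\ElsIf{$\Pd[k]>0$}
\State $\Pd^i\gets\min\{p_i,\ \lambda\,\ed x_i/\Delta t\}$ for all $i$,
\Statex \qquad with $\lambda\in[0,1]$ such that $\sum_i\Pd^i=\Pd[k]$
\EndIf
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Real-Time Realization]\label{thm:rt}
Assume A1--A2, and let the composite battery be tapered and realizable. From the balanced state $x=(E[0]/\Eb)\,m$, the SPC is well defined and realizes every admissible dispatch, with $0\le x\le m$ throughout.
\end{theorem}
\begin{proof}See Appendix~\ref{app:rt}.\end{proof}

The SPC does not use $f$ or $g$. One controller therefore serves all realizable tapered batteries of a given capacity, and neither memory nor foresight enlarges this class.

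To \emph{scale} a composite battery by $\gamma\in(0,1]$ is to replace $\Eb$, $f(E)$, and $g(E)$ by $\gamma\Eb$, $f(E/\gamma)$, and $g(E/\gamma)$. This multiplies the left side of~\eqref{eq:test} by $\gamma$.

\begin{prop}[Limits that are not tapered]\label{prop:two}
Under A1--A2, every realizable composite battery can be realized in real time after scaling by $1/2$. No larger factor works for all such fleets and batteries.
\end{prop}
\begin{proof}See Appendix~\ref{app:two}.\end{proof}

\subsection{Linear Composite Models for Heterogeneous Fleets}\label{sec:lp}
A linear program cannot impose $\Pc[k]\Pd[k]=0$. To remove this condition, we use the SPC to generate a reference and the PSC of~\cite{Source} to track it.

Call the set of elements with a given duration a \emph{class}. Let $P_*$ be the smallest total power of a class, and set
\begin{equation}\label{eq:beta}
\varepsilon=\delta t\,(\ec+1/\ed),\qquad \beta=\varepsilon\,(2P/P_*-1).
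\end{equation}
The reference $x(l)$ is the state of a simulated fleet with ratings $p_i$ and capacities $e_i-2\beta p_i$. This fleet starts balanced and uses the SPC to follow $E[k]$ by charging only or discharging only in each step. Its state is interpolated linearly between scheduling steps. Define the tracking errors
\begin{equation}\label{eq:y}
y_i(l)=\big(E^i(l)-x_i(l)\big)/p_i-\beta .
\end{equation}
At each control step, the PSC sorts the elements by $y_i(l)$. It assigns $\Pc[k]$ from the bottom of this order and $\Pd[k]$ from the top, using the full rating of each element before moving to the next.

\begin{theorem}[Simultaneous Charging and Discharging]\label{thm:lp}
Assume A1--A2 and $2\beta<\tau_1$. Let a tapered composite battery satisfy~\eqref{eq:test} with $e_i$ replaced by $e_i-2\beta p_i$. Suppose that within each class the errors $y_i(0)$ have $p$-weighted mean zero and differ by at most $\varepsilon$. Then the controller above realizes, without foresight, every dispatch that satisfies~\eqref{eq:soe} and
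\begin{subequations}\label{eq:lin}
\begin{align}
&\Pc[k],\,\Pd[k]\ge0,\quad \Pc[k]+\Pd[k]\le P-\max_ip_i,\label{eq:cut}\\
&E[k+1]-E[k]\le\Delta t\,\ec\, f(E[k+1]),\label{eq:linf}\\
&E[k]-E[k+1]\le\Delta t\, g(E[k+1])/\ed .\label{eq:ling}
\end{align}
\end{subequations}
\end{theorem}
\begin{proof}See Appendix~\ref{app:sim}.\end{proof}

If $f$ and $g$ are concave and piecewise linear, this is a linear model with three variables per step. With one class we have $\beta=\varepsilon$. Taking $f=g=P$ and $\Eb=e(V)-2\varepsilon P$, and shifting the SOE by $\varepsilon P$, then recovers~\cite[Theorem~1]{Source}.

\begin{remark}[Size of the Buffer]
Any realizable tapered battery meets the capacity hypothesis after scaling by $1-2\beta/\tau_1$, which tends to one as $\delta t\to0$. The buffer is independent of the horizon, and it is independent of $N$ for a fixed mix of durations. If all durations are distinct, however, then $P/P_*\ge N$. Rounding durations down to fewer values reduces this ratio at some cost in capacity.
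\end{remark}

\section{Illustrative Results}
All values below are computed in closed form. Powers are in MW and energies are in MWh.

\subsection{Tapering Versus Derating}
Consider a fleet satisfying A1--A2 with one-, two-, and four-hour classes. Each class has capacity $4$, so their powers are $4$, $2$, and $1$. Condition~\eqref{eq:test} reduces to $\varphi\le7$ almost everywhere, $\Eb\le12$, and
\begin{equation}\label{eq:ex}
\int_0^{\Eb}(1-3/\varphi)^+dE\le4,\qquad\int_0^{\Eb}(1-1/\varphi)^+dE\le8 .
\end{equation}
Table~\ref{tab:ex} lists realizable models. The stepped taper is the profile obtained by charging every element at its rating until full, and it meets~\eqref{eq:ex} with equality. For the linear taper, the two integrals are
\[
\tfrac{12}7+\tfrac43\big(4-3\ln\tfrac73\big)\approx3.66,\qquad \tfrac{18}7+\tfrac43(6-\ln7)\approx7.98 .
\]

\begin{table}[h]
\caption{Realizable composite batteries, with $g(E)=f(\Eb-E)$}\label{tab:ex}
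\centering
\begin{tabular}{lrl}
\toprule
\textbf{Model}&$\Eb$&$f(E)$\\\midrule
Derated, $\alpha=1$&7&$7$\\
Derated, $\alpha=1/2$&10&$5$\\
Derated, $\alpha=1/4$&12&$3$\\
Stepped taper&12&$7,3,1$ on $[0,7),[7,10),[10,12]$\\
Linear taper&12&$\min\{7,(37-3E)/4\}$\\\bottomrule
\end{tabular}
\end{table}

Both tapers offer all $12$~MWh and, over part of the SOE range, all $7$~MW. By~\eqref{eq:box}, no constant-limit model offers both. The tapers do not contain the derated models, since they charge more slowly when nearly full. With $\ec=\ed=0.95$ and a one-second control step, the scaling for Theorem~\ref{thm:lp} costs less than $1.5\%$ of the capacity.

\subsection{Relaxing the Assumptions}\label{sec:sharp}
\emph{Asymmetric ratings.} Take two lossless elements of capacity $1$, with charging limits $(2,1)$ and discharging limits $(1,2)$. Let $\Eb=2$, let $f=3$ on $[0,\frac32]$ and $f=1$ above, and let $g(E)=f(2-E)$. The vector $(1,1)$ closes $[0,2]$. For $Z=[\frac12,\frac32]$, however, $\cC(Z)=\{(\frac23,\frac13)\}$ and $\cD(Z)=\{(\frac13,\frac23)\}$. The model is not realizable, so Theorem~\ref{thm:one} fails without A1.

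\emph{Unequal efficiencies.} Take $p=e=(1,1)$, lossless discharging, and charging efficiencies $1$ and $\frac45$. Let $\Eb=2$, $\ec=\frac89$, $\ed=1$, and $g=2$. Let $f=2$ on $Z=[0,\frac{16}9]$ and $f=1$ above. Again $(1,1)$ closes $[0,2]$, but $\cC(Z)=\{(1,\frac45)\}$ and $\cD(Z)=\{(\frac89,\frac89)\}$. Thus Theorem~\ref{thm:one} also fails without A2.

\emph{Limits that are not tapered.} Take lossless elements with $p=(1,1)$ and $e=(1,3)$. Let $\Eb=4$, let $f=1$ on $[0,2)$ and $f=2$ above, and let $g(E)=f(4-E)$. This model satisfies~\eqref{eq:test}. After scaling by $\gamma$, it may charge or discharge from its midpoint at power $2$ for $\gamma$ hours. The first command requires $E^1\le1-\gamma$ and the second requires $E^1\ge\gamma$. If $\gamma>1/2$, no real-time controller is ready for both.

\section{Conclusion}
For schedules that either charge or discharge in each step, a single-state model of a heterogeneous fleet is realizable exactly when its simple cycles can be closed. With symmetric individual ratings and common efficiencies, one cycle suffices. For such fleets, tapered models need no foresight, and with explicit margins they permit simultaneous composite charging and discharging.

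The necessity statements concern all horizons and step lengths, so larger models may be safe for a particular short horizon or a fixed step. Theorem~\ref{thm:cycle} does not treat an arbitrary prescribed initial state. Real-time control of SOE-dependent models and simultaneous composite flows remain to be characterized when A1 or A2 fails. Self-discharge and time-varying limits are also outside the present results.

\appendix
\subsection{Proof of Proposition~\ref{prop:ins}}\label{app:ins}
For a submodular $\rho:2^V\to\mathbb R$ with $\rho(\emptyset)=0$, the base polytope is
\[
B(\rho)=\{u: u(V)=\rho(V),\ u(S)\le\rho(S)\ \forall S\}.
\]
We use three standard facts~\cite{Fujishige,Frank}.

(F1) $B(\rho)$ is the convex hull of the greedy vectors $v^\pi(\rho)$, whose entries are the successive increments of $\rho$ along an ordering $\pi$ of $V$. These vectors are linear in $\rho$, so $B(\rho+\rho')=B(\rho)+B(\rho')$. They are nonnegative if $\rho$ is nondecreasing.

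(F2) Let $\underline u\le\bar u$. If $B(\rho)$ contains a point $\ge\underline u$ and a point $\le\bar u$, then $B(\rho)\cap[\underline u,\bar u]$ is nonempty and equals $B(\rho_1)$ for the submodular function
\[
\rho_1(T)=\min_{S\subseteq V}\{\rho(S)+\bar u(T\setminus S)-\underline u(S\setminus T)\}.
\]

(F3) (Edmonds' intersection theorem.) If $\rho_1(V)=\rho_2(V)$, then $B(\rho_1)$ meets $B(\rho_2)$ if and only if $\rho_1(T)+\rho_2(V\setminus T)\ge\rho_1(V)$ for all $T$.

\begin{lemma}\label{lem:ex}
Let $a,m\in B(\rho)$, and suppose that $\underline u\le\bar u$, $\underline u\le m$, and $a\le\bar u$. Then some $u\in[\underline u,\bar u]$ satisfies $u\in B(\rho)$ and $a+m-u\in B(\rho)$.
\end{lemma}
\begin{proof}
By (F2), $B(\rho)\cap[\underline u,\bar u]=B(\rho_1)$. Also $a+m-B(\rho)=B(\rho_2)$ for the submodular function
\[
\rho_2(U)=(a+m)(U)-\rho(V)+\rho(V\setminus U).
\]
Both $\rho_1(V)$ and $\rho_2(V)$ equal $\rho(V)$, and the condition in (F3) becomes $\rho_1(T)+\rho(T)\ge(a+m)(T)$. It holds because, for every $S$,
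\begin{align*}
&\rho(S)+\rho(T)+\bar u(T\setminus S)-\underline u(S\setminus T)\\
&\quad\ge\rho(S\cap T)+\rho(S\cup T)+a(T\setminus S)-m(S\setminus T)\\
&\quad\ge a(S\cap T)+m(S\cup T)+a(T\setminus S)-m(S\setminus T)\\
&\quad=a(T)+m(T).\qedhere
\end{align*}
\end{proof}

Taking the minimum of a nondecreasing submodular function and a constant preserves both properties, and so does integration. Hence $\rho^Z_\mathrm c$ is nondecreasing and submodular. If $\cC(Z)$ is nonempty, then $\rho^Z_\mathrm c(V)=|Z|/\ec$, and $\cC(Z)$ is $B(\rho^Z_\mathrm c)$ with coordinate $i$ multiplied by $\ec^i$. Likewise, a nonempty $\cD(Z)$ is a rescaled base polytope. Lemma~\ref{lem:ex} is unaffected by positive rescaling of coordinates, so it applies to both sets.

\begin{proof}[Proof of Proposition~\ref{prop:ins}]
Apply Lemma~\ref{lem:ex} in $\cC(Z)$ with $a=x'-x$, $\underline u=m-x$, and $\bar u=e-x$. Its three hypotheses follow from $m\le e$, $x\ge0$, and $x'\le e$. Set $y=x+u$. Then $m\le y\le e$, so $y$ and $y-m$ lie in $\cX$. Moreover, $y-x=u$ and $x'-(y-m)=a+m-u$ lie in $\cC(Z)$. For a downward crossing, apply the same argument to $e-x$ and $e-x'$, with $\cC$ and $\cD$ interchanged.
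\end{proof}

\subsection{Proof of Theorem~\ref{thm:cycle}}\label{app:cycle}
\begin{proof}
\emph{(c) implies (a).} Since $f$ is bounded away from zero, any admissible dispatch can be preceded by finitely many admissible steps from $0$ to $E[0]$. Realize the longer dispatch and discard those steps.

\emph{(a) implies the final statement.} In an admissible dispatch, one composite power is zero at each step. This forces the corresponding element powers to be zero, so the remaining constraints are linear. Averaging within scheduling steps shows that we may take $M=1$, and the realizations then form a polytope.

If $E[K]=E[0]$, repeat the dispatch $n$ times and realize the result. The average of its $n$ periods is a realization of the original dispatch. In this average, the initial and final SOEs of element $i$ differ by at most $e_i/n$. Any limit point as $n\to\infty$ has equal initial and final states.

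\emph{(a) implies (b).} Single points are closed by $m=0$, so let $Z=[a,b]$ with $a<b$. Define $z(t)$ by $\int_a^{z(t)}dE/(\ec f(E))=t$. Let $F(t)=f(z(t))$ until $z$ reaches $b$, and $F(t)=0$ afterward. The averages $F_{\Delta t}$ of $F$ over scheduling steps form an admissible dispatch from $a$ to $b$. Follow it by the analogous dispatch from $b$ to $a$.

Take a realization with equal initial and final states. The SOE gain $m^{\Delta t}$ during charging lies in $\cX$ and equals the loss during discharging. It satisfies the equalities that define $\cC(Z)$ and $\cD(Z)$, and
\[
\sum_{i\in S}m^{\Delta t}_i/\ec^i\le\int_0^\infty\min\{F_{\Delta t}(t),\rc(S)\}\,dt .
\]
As $\Delta t\to0$, $F_{\Delta t}\to F$ in $L^1$. By the substitution $dE=\ec F\,dt$, the right side tends to $\rho^Z_\mathrm c(S)$. The discharging inequalities follow in the same way. Any limit point of $m^{\Delta t}$ therefore closes $Z$.

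\emph{(b) implies (c).} Call a sequence of levels $s_0,\dots,s_n$ in $[0,\Eb]$ \emph{liftable} if there are states $x^0=0,x^1,\dots,x^n\in\cX$ with
\begin{align*}
x^j-x^{j-1}&\in\cC([s_{j-1},s_j])&&\text{if }s_j\ge s_{j-1},\\
x^{j-1}-x^j&\in\cD([s_j,s_{j-1}])&&\text{if }s_j\le s_{j-1}.
\end{align*}
By (b), all these sets are nonempty. By (F1), $\cC(Z\cup Z')=\cC(Z)+\cC(Z')$ for adjacent intervals, and likewise for $\cD$. Thus inserting or deleting a level that lies weakly between its two neighbors preserves liftability. An inserted state stays in $\cX$ because it lies componentwise between the neighboring states.

We show by induction on $n$ that every sequence with $s_0=0$ and $s_n=\Eb$ is liftable. For $n=1$, take $x^1$ to be a vector that closes $[0,\Eb]$. If some level lies weakly between its neighbors, delete it and use induction. Otherwise the sequence strictly alternates in direction, and $n\ge3$.

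Among all moves except the first and last, choose a shortest one, say from $s_j$ to $s_{j+1}$. The second move is no longer than the first, since $s_0=0$. The penultimate move is no longer than the last, since $s_n=\Eb$. So the chosen move is no longer than either adjacent move, which means that
\[
s_{j-1},\ s_{j+1},\ s_j,\ s_{j+2}
\]
is monotone. The sequence without $s_j$ and $s_{j+1}$ is liftable by induction, and it remains so when we insert them in this monotone order. Apply Proposition~\ref{prop:ins} to the move from $s_{j+1}$ to $s_j$. This gives a liftable sequence containing
\[
s_{j-1},\ s_{j+1},\ s_j,\ s_{j+1},\ s_j,\ s_{j+2}.
\]
The second and fifth entries lie between their neighbors. Deleting them restores the original sequence and completes the induction.

Now lift $E[0],\dots,E[K],\Eb$. At a charging step with gain $u\in\cC(Z_k)$, set $\Pc^i=u_i/(\ec^i\Delta t)$ and $\Pd^i=0$. These powers sum to $|Z_k|/(\ec\Delta t)=\Pc[k]$. By~\eqref{eq:admc},
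\begin{equation}\label{eq:powers}
\sum_{i\in S}\Pc^i\le\frac{\rho^{Z_k}_\mathrm c(S)}{\Delta t}\le\frac{\rc(S)}{\Delta t}\int_{Z_k}\frac{dE}{\ec f(E)}\le \rc(S).
\end{equation}
Discharging steps are handled in the same way, so~\eqref{eq:el} holds.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:lp}}\label{app:lp}
\begin{proof}
For zone $j$, the set $\cC$ consists of the vectors $(\ec^ic_{ij})_i$ satisfying~\eqref{eq:LPc}, and $\cD$ consists of the vectors $(d_{ij}/\ed^i)_i$ satisfying~\eqref{eq:LPd}. If the battery is realizable, Theorem~\ref{thm:cycle} and (F1) give a solution of~\eqref{eq:LP} for each $I$.

Conversely, summing a solution over $j\in I$ closes the union of those zones. Now let each endpoint of $Z=[a,b]$ range over a fixed zone. The conditions for $m$ to close $Z$ are jointly linear in $(a,b,m)$. The closable pairs $(a,b)$ thus form a convex subset of a rectangle, or of a triangle if the two zones coincide. Every corner is a union of zones or a single point, and so is closable. Hence all intervals are closable, and Theorem~\ref{thm:cycle} applies.

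For $J=1$, let $m_i=\ec^ic_{i1}$. Share charging power in proportion to $c_{i1}$ and discharging power in proportion to $d_{i1}$. This maintains $E^i=m_iE/\Eb$. The element powers are at most $c_{i1}/t_1^\mathrm c$ and $d_{i1}/t_1^\mathrm d$, which are within the ratings.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:one}}\label{app:one}
Let $T_j=\{j+1,\dots,N\}$, so that $p(T_j)=q_j$, and define
\[
\Phi^Z_\varphi(q)=\int_Z\min\{1,q/\varphi(E)\}\,dE .
\]
This function is concave in $q\ge0$ and vanishes at $0$. Under A1--A2, $\cC(Z)$ consists of all $u\ge0$ with $u(V)=|Z|$ and $u(S)\le\Phi^Z_f(p(S))$ for all $S$. The set $\cD(Z)$ is the same with $g$ in place of $f$.

\begin{lemma}\label{lem:suffix}
Let $\Phi$ be concave and let $u_i/p_i$ be nondecreasing in $i$. If $u(T_j)\le\Phi(q_j)$ for $j=0,\dots,N$, then $u(S)\le\Phi(p(S))$ for all $S$.
\end{lemma}
\begin{proof}
Among fractional selections of elements with total power $p(S)$, the sum of $u$ is largest when elements are taken in decreasing order of $i$. So $u(S)$ is at most the linear interpolant of the points $(q_j,u(T_j))$ at $p(S)$. By concavity, this interpolant lies below $\Phi$.
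\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:one}]
If the battery is realizable, then $[0,\Eb]$ is closable by Theorem~\ref{thm:cycle}. If $m$ closes $[0,\Eb]$, then
\[
\sum_{i\le j}e_i\ge\Eb-m(T_j)\ge\Eb-\Phi^{[0,\Eb]}_\varphi(q_j),
\]
which is~\eqref{eq:test}.

It remains to show that~\eqref{eq:test} makes every interval $Z$ closable. The case $j=N$ gives $|Z|\le e(V)$. We can therefore choose $s\ge0$ so that $m_i=\min\{e_i,p_is\}$ has $m(V)=|Z|$. Let $n$ be the number of elements with $\tau_i\le s$. For $j\le n$, \eqref{eq:test} gives
\[
m(T_j)=|Z|-\sum_{i\le j}e_i\le|Z|-\int_Z\Big(1-\frac{q_j}{\varphi}\Big)^+dE=\Phi^Z_\varphi(q_j).
\]
For $j>n$, concavity gives $m(T_j)=(q_j/q_n)\,m(T_n)\le\Phi^Z_\varphi(q_j)$. These bounds hold for both $\varphi=f$ and $\varphi=g$. By Lemma~\ref{lem:suffix}, $m$ closes $Z$, and Theorem~\ref{thm:cycle} gives realizability.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:rt}}\label{app:rt}
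\begin{proof}
Let $h=m-x$. We show that the following properties hold at every step, where $E$ is the composite SOE:
\begin{enumerate}
\item[(I0)] $x,h\ge0$, $x(V)=E$, and both $x_i/p_i$ and $h_i/p_i$ are nondecreasing in $i$;
\item[(I1)] $h(S)\le\Phi_f^{[E,\Eb]}(p(S))$ for all $S$;
\item[(I2)] $x(S)\le G_S(E):=\Phi_g^{[0,E]}(p(S))$ for all $S$.
\end{enumerate}
The setting is symmetric under exchanging $x$ with $h$, $E$ with $\Eb-E$, $f(E)$ with $g(\Eb-E)$, and $\ec\Delta t$ with $\Delta t/\ed$.

Since $g$ is nondecreasing, $G_S$ is concave in $E$. Also $G_S(0)=0$, and $G_S(\Eb)\ge m(S)$ because~\eqref{eq:m} closes $[0,\Eb]$ by Appendix~\ref{app:one}. The balanced state thus satisfies (I2), and (I1) by symmetry. It satisfies (I0) because $m_i/p_i=\min\{\tau_i,s\}$.

By symmetry, it suffices to treat a charging step from $E$ to $E'=E+w$ with $w>0$. Primes denote values after the step. Put $\sigma=\ec\Delta t$ and $\theta=\int_E^{E'}dz/f(z)$. Admissibility gives $\theta\le\sigma$.

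\emph{The step is well defined.} For $t\ge0$, let
\begin{align*}
W_h(t)&=\sum_i\min\{p_it,h_i\}=\min_S\{p(S)t+\Eb-E-h(S)\},\\
\Omega_E(t)&=\max\Big\{b\in[0,\Eb-E]:\int_E^{E+b}\frac{dz}{f(z)}\le t\Big\}.
\end{align*}
Because $f$ is nonincreasing, $\Omega_E$ is concave, with $\Omega_E(0)=0$, and for $q\ge0$,
\begin{align*}
\sup_{t\ge0}\{\Omega_E(t)-qt\}&=\int_E^{\Eb}\Big(1-\frac q{f(z)}\Big)^+dz\\
&=\Eb-E-\Phi_f^{[E,\Eb]}(q).
\end{align*}
Hence (I1) is equivalent to $W_h(t)\ge\Omega_E(t)$ for all $t\ge0$.

The SPC adds $u_i=\min\{p_i\sigma,\lambda h_i\}$ to element $i$. The total is continuous in $\lambda$ and is zero at $\lambda=0$. At $\lambda=1$ it is $W_h(\sigma)\ge\Omega_E(\theta)=w$. So some $\lambda\in[0,1]$ gives $u(V)=w$.

\emph{(I0) is preserved.} Let $\psi(r)=r-\min\{\sigma,\lambda r\}$. Both $\psi(r)$ and $r-\psi(r)$ are nonnegative and nondecreasing for $r\ge0$. The claim follows from
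\[
h_i'/p_i=\psi(h_i/p_i),\qquad x_i'/p_i=x_i/p_i+\min\{\sigma,\lambda h_i/p_i\}.
\]

\emph{(I1) is preserved.} Fix $t>0$. We must show that $W_{h'}(t)\ge\Omega_{E'}(t)=\Omega_E(t+\theta)-w$. Choose $r>0$ with $\psi(r)=t$. Then
\[
W_{h'}(t)=\sum_ip_i\,\psi\big(\min\{r,h_i/p_i\}\big).
\]
The $i$th term is smaller than $\min\{p_ir,h_i\}$ by at most $u_i$, and also by at most $\lambda\min\{p_ir,h_i\}$. Therefore
\[
W_{h'}(t)\ge\max\{W_h(r)-w,\ (1-\lambda)W_h(r)\}.
\]
If $r\ge t+\theta$, the first bound gives the claim. Otherwise $\min\{\sigma,\lambda r\}=r-t<\sigma$, so $t=(1-\lambda)r$. The second bound and two uses of concavity then give
\begin{align*}
W_{h'}(t)&\ge\frac tr\,\Omega_E(r)\ge\frac t{t+\theta}\,\Omega_E(t+\theta)\\
&\ge\Omega_E(t+\theta)-\Omega_E(\theta)=\Omega_{E'}(t).
\end{align*}

\emph{(I2) is preserved.} Write $u_i=\kappa_ih_i$, where $\kappa_i=\min\{\sigma p_i/h_i,\lambda\}$ and $\kappa_i=\lambda$ if $h_i=0$. By (I0), $\kappa_i$ is nonincreasing in $i$. Its $h$-weighted mean over $V$ is $\mu=w/(\Eb-E)\le1$. Thus $u(T)\le\mu h(T)$ for each $T=T_j$, and
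\begin{align*}
x'(T)&\le(1-\mu)x(T)+\mu\, m(T)\\
&\le(1-\mu)G_T(E)+\mu\, G_T(\Eb)\le G_T(E').
\end{align*}
Since $x'$ satisfies (I0), Lemma~\ref{lem:suffix} extends this bound to all $S$.

Finally, (I0) gives $0\le x\le m\le e$. The SPC respects the ratings and complementarity by construction.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:two}}\label{app:two}
\begin{proof}
Let $\Eb,f,g$ refer to the battery after scaling by $1/2$, and let $\varphi=\max\{f,g\}$. Since
\[
(1-q/\varphi)^+\le(1-q/f)^++(1-q/g)^+,
\]
the function $\varphi$ satisfies~\eqref{eq:test}. Put $\rho^Z(S)=\Phi^Z_\varphi(p(S))$. The case $j=0$ of~\eqref{eq:test} gives $\rho^Z(V)=|Z|$, and so $B(\rho^Z)\subseteq\cC(Z)\cap\cD(Z)$.

By Theorem~\ref{thm:one}, applied with both limits equal to $\varphi$, some $m\in\cX$ lies in $B(\rho^{[0,\Eb]})$. By (F1), $m=\sum_\pi\gamma_\pi v^\pi(\rho^{[0,\Eb]})$ for some convex weights $\gamma_\pi$. Define
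\[
x(E)=\sum_\pi\gamma_\pi v^\pi(\rho^{[0,E]}).
\]
By linearity, $x(b)-x(a)\in B(\rho^{[a,b]})$ for $a\le b$. In particular, $0\le x(E)\le m$. Moving the elements to $x(E[k+1])$ at step $k$ thus realizes every admissible dispatch, as in~\eqref{eq:powers}, and uses no future command. The last example in Section~\ref{sec:sharp} shows that $1/2$ cannot be increased.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lp}}\label{app:sim}
\begin{proof}
\emph{Reference.} Since the limits are tapered, \eqref{eq:linf}--\eqref{eq:ling} imply that $E[k]$ is the SOE sequence of an admissible dispatch. Reducing all durations by $2\beta$ preserves their order and the classes. Theorem~\ref{thm:rt} therefore gives $0\le x_i(l)\le e_i-2\beta p_i$. By~\eqref{eq:y}, the element energy limits will follow from $|y_i(l)|\le\beta$.

Under the SPC, $x_i/p_i$ is constant within each class. The entries of $v=x(l+1)-x(l)$ are all nonnegative or all nonpositive. Omitting the index $k$, they satisfy
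\begin{equation}\label{eq:v}
-\frac{\delta t}{\ed}\le\frac{v_i}{p_i}\le\delta t\,\ec,\qquad v(V)=\delta t\Big(\ec\Pc-\frac{\Pd}{\ed}\Big).
\end{equation}
By~\eqref{eq:cut}, the PSC assigns both commands in full. Hence $\sum_ip_iy_i(l)=0$ for all $l$.

\emph{Complementarity and spread within a class.} These two steps follow~\cite[Propositions~1 and~2]{Source}. If element $i$ both charged and discharged, all elements below it would charge fully and all above it would discharge fully. Then $\Pc+\Pd>P-p_i$, contrary to~\eqref{eq:cut}.

Let $i$ and $j$ belong to the same class. If $y_i>y_j$, the priority order prevents $y_i-y_j$ from increasing. Otherwise, $y_i-y_j\le\varepsilon$ after the step. Thus errors within a class $A$ always differ by at most $\varepsilon$. Each is within $\varepsilon$ of the class mean $Y_A=\sum_{i\in A}p_iy_i/p(A)$.

\emph{Spread between classes.} We use a quadratic invariant similar to one for the variable-processor cup game~\cite{Cup}. With $c=2\varepsilon/P_*$, we claim that every union $S$ of classes satisfies
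\begin{equation}\label{eq:inv}
\sum_{i\in S}p_iy_i(l)\le c\,p(S)\big(P-p(S)\big).
\end{equation}
This holds at $l=0$. Suppose that it first fails at $l+1$. Choose $S$ with the largest violation and let $Q=p(S)$. Then $S\ne\emptyset,V$. Removing a class $A\subseteq S$ or adding a class $A'\subseteq V\setminus S$ does not increase the violation. At time $l+1$, this gives
\[
Y_A\ge c\big(P-2Q+p(A)\big),\quad Y_{A'}\le c\big(P-2Q-p(A')\big).
\]
Hence $Y_A-Y_{A'}\ge2cP_*=4\varepsilon$, and $y_i(l+1)-y_j(l+1)\ge2\varepsilon$ for all $i\in S$ and $j\notin S$. In one step, $y_i-y_j$ changes by at most $\varepsilon+\delta t/\ed<2\varepsilon$, because the entries of $v$ share a sign. So at time $l$ the elements of $S$ were strictly at the top of the order. Their total SOE therefore changed by
\[
D=\delta t\big(\ec(\Pc-P+Q)^+-\min\{\Pd,Q\}/\ed\big).
\]

If $\Pc>P-Q$, then $\Pd<Q$, and~\eqref{eq:v} gives $D=v(V)-\delta t\,\ec(P-Q)\le v(S)$. Otherwise $D=-\delta t\min\{\Pd,Q\}/\ed$. In that case, $v(S)\ge-\delta t\,Q/\ed$ and $v(S)\ge\min\{0,v(V)\}\ge-\delta t\,\Pd/\ed$, so again $D\le v(S)$. The left side of~\eqref{eq:inv} changed by $D-v(S)\le0$, which contradicts the choice of $l$.

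Applying~\eqref{eq:inv} to a class $A$ and to its complement gives $|Y_A|\le c(P-P_*)$. Thus $|y_i|\le\varepsilon+c(P-P_*)=\beta$, as required.
\end{proof}

\end{document}
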